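# On the smallest injective norm of fermionic states and skew-symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dartois and Radpay showed that, at fixed filling fraction, a random state of $p$ fermions in $d$ modes has squared overlap $O(d^2\log d)/\binom dp$ with every Slater determinant. We prove that no state improves on this by more than a power of $\log d$. Every unit real $p$-form on $\mathbb R^d$ has squared injective norm (comass) at least $m^2(\log(m+2))^{-C}/\binom dp$, where $m=\min(p,d-p)$ and $C$ is an absolute constant. At fixed filling, the maximal geometric entanglement is therefore $\log\binom dp-2\log d+O(\log\log d)$, over both $\mathbb R$ and $\mathbb C$. The complex case is elementary. The real case depends on antisymmetry, and its analogue for distinguishable particles fails in local dimensions $2$, $4$ and $8$.

## 1. Introduction and main results

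**Setup:** Let $\mathbb K=\mathbb R$ or $\mathbb C$. We give $\bigwedge^p\mathbb K^d$ the norm $|\cdot|$ for which the vectors $e_I=e_{i_1}\wedge\dots\wedge e_{i_p}$, $i_1<\dots<i_p$, are orthonormal. For $T\ne0$ set
$$\|T\|_{\rm inj}=\max_{x_1,\dots,x_p\in\mathbb K^d\text{ orthonormal}}|\langle T,x_1\wedge\dots\wedge x_p\rangle|,\qquad \mathrm{GME}(T)=-2\log\frac{\|T\|_{\rm inj}}{|T|}.$$
Over $\mathbb R$, this injective norm is the comass of calibrated geometry. We study
$$M(T)=\binom dp\frac{\|T\|_{\rm inj}^2}{|T|^2},\qquad M_{\mathbb K}(p,d)=\min_{T\ne0}M(T).$$
The number $M(T)$ is the ratio of the largest to the average squared overlap of $T$ with a Slater determinant.

**Remark 1.1.** With this normalization Slater determinants have zero entanglement. In [DR25] states are divided by $\sqrt{p!}\,|T|$, which adds $\log p!$ to every value of the GME.

**Motivations and main result:** Let $p=\lfloor\alpha d\rfloor$ with $\alpha\in(0,1)$ fixed. Using the Kac–Rice formula, Dartois and Radpay [DR25, Theorem 1.2] proved that a Gaussian $T$, real or complex, satisfies with high probability
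$$M(T)\le(1+o(1))\,p(d-p)\log d.\tag{1}$$
We ask how much smaller $M(T)$ can be for a well-chosen state.

The classical comparison of comass and Euclidean norm gives $M\ge1$ [Fed69, 1.8.1]. Averaging over $p-1$ vectors, optimizing the last one and using Hodge duality gives $M\ge\max(p,d-p)+1$, as in [AS17, Lemma 8.26]. This linear bound is attained by the associative and Cayley forms [HL82], and we know of no superlinear lower bound for real forms in the literature. The moment method of [DM26] gives upper bounds.

For distinguishable particles, random real states can be far from extremal. In $(\mathbb R^n)^{\otimes p}$ with $n\in\{2,4,8\}$, the minimum of the analogous ratio equals $n$ for every $p\ge2$, while random tensors give order $p\log p$ [AS17, LNSU18, DM24]. Our main result excludes such a gap for fermions at fixed filling.

**Theorem 1.2.** *There is an absolute constant $C$ such that, for all $1\le p<d$ and $m=\min(p,d-p)$,*
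$$M_{\mathbb R}(p,d)\ge\frac{m^2}{(\log(m+2))^{C}}.$$

**Corollary 1.3.** *Fix $\alpha\in(0,1)$ and let $p=\lfloor\alpha d\rfloor$. For $\mathbb K=\mathbb R$ and $\mathbb K=\mathbb C$, as $d\to\infty$,*
$$\max_T\mathrm{GME}(T)=\log\binom dp-2\log d+O(\log\log d).$$
*With high probability, a Gaussian state is within $O(\log\log d)$ of this maximum.*

We do not determine the power of the logarithm. For $m\le d^{1-\varepsilon}$, the bound of Theorem 1.2 does not reach the order $p(d-p)$.

The theorem also gives a bound of Hurwitz type. Suppose that $\sum_{a=1}^r\langle F_a,\xi\rangle^2=|\xi|^2$ for all real decomposable $\xi$, with real $F_a$. Then $\|F_a\|_{\rm inj}\le1$ and $\sum_a|F_a|^2=\binom dp$, so $r\ge M_{\mathbb R}(p,d)$. At fixed filling, such an identity needs $d^{2-o(1)}$ squares.

Over $\mathbb C$, Cauchy's estimate bounds the gradient of the overlap by a constant times $\|T\|_{\rm inj}$, and this suffices. Over $\mathbb R$ that estimate fails by a factor $\sqrt p$ for the special Lagrangian form. We use the Hessian instead. Its trace norm is controlled by $\|T\|_{\rm inj}$ through a weighted polynomial inequality of Nevai and Totik [NT86].

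It remains to show that the Hessian has nearly full effective rank. Its fourth moment is governed by the purities of the reduced density matrices of $T$. Most of the work goes into an inverse statement: at density $p/d=1/\mathrm{polylog}(d)$, if a purity of high order is within a factor $d^4$ of that of a Slater determinant, then $M(T)>d^2$.

Several ideas used for this step have earlier sources. Universal bounds on these purities appear in [Chr24, Vis25]. Reuvers [Reu26] describes the leading part of reduced density matrices of fixed order, with relative error $p^{-1/2}$. The Gaussianity tests of [BCWW26, WL26] give inverse theorems for states that pass with probability near one. We need growing orders and polynomially small correlations. Bounding an odd operator by its anticommutator goes back to Bell [Bel62]; see also [HO22, Chr24]. Our iteration of beam splitters follows the fermionic central limit theorem [Hud73].

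**Organization:** Section 2 collects facts on restrictions and reduced density matrices. Section 3 proves Theorem 1.2, and Section 4 treats the complex case. The appendices contain a splitting of Majorana operators, a bound on Gaussian chaos, and the computation of the moments of the Hessian.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $\iota_v$ for the adjoint of $v\wedge\cdot$.

### 2.1. Restrictions of a form

**Lemma 2.1.**

(a) *If $p'\le p$ and $d'-p'\le d-p$, then $M_{\mathbb R}(p,d)\ge M_{\mathbb R}(p',d')$.*

(b) *If $T$ is a unit real $p$-form and $x_1,\dots,x_a\in\mathbb C^d$ are unit vectors, then $|\iota_{x_1\wedge\dots\wedge x_a}T|^2\le M(T)(2p/d)^a$.*

*Proof.* (a) Choose uniformly random disjoint sets $K,S$ of coordinates with $|K|=p-p'$ and $|S|=d'$. The restriction $T'$ of $\iota_{e_K}T$ to $\mathbb R^S$ satisfies $\|T'\|_{\rm inj}\le\|T\|_{\rm inj}$ and $\mathbb E|T'|^2/\binom{d'}{p'}=|T|^2/\binom dp$.

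(b) For real orthonormal $x_i$, completing them to a basis gives the bound $\binom{d-a}{p-a}\|T\|_{\rm inj}^2\le M(T)(p/d)^a$. It extends to real unit vectors, whose wedge product has norm at most one. Now expand in real and imaginary parts, using $|\mathrm{Re}\,x_i|+|\mathrm{Im}\,x_i|\le\sqrt2$. ∎

### 2.2. Reduced density matrices and beam splitters

For $\psi\in\bigwedge^p\mathbb C^d$, define $\gamma_s^\psi\succeq0$ on $\bigwedge^s\mathbb C^d$ by $\langle v,\gamma_s^\psi v\rangle=|\iota_v\psi|^2$. It is $\binom ps$ times the usual $s$-particle marginal. We have $\gamma_s^\psi=XX^*$ with $X=[\langle e_I\wedge e_K,\psi\rangle]_{I,K}$, so $\|\gamma_s^\psi\|_2=\|\gamma_{p-s}^\psi\|_2$. For unit $\psi$ put
$$h_s(\psi)=\|\gamma_s^\psi\|_2^2\Big/\binom ps .$$
This equals one for a Slater determinant.

Identify two copies of the exterior algebra with $\bigwedge(\mathbb C^d\otimes\mathbb C^2)$. The *beam splitter* $U_t$, $0\le t\le1$, is the unitary induced by the rotation $u_t$ of $\mathbb C^2$ with cosine $\sqrt{1-t}$ and sine $\sqrt t$. We embed $\bigwedge^p\mathbb C^d$ isometrically in $(\mathbb C^d)^{\otimes p}$. On a product of two such tensor powers, $S_b$ exchanges the first $b$ legs of the two factors.

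**Lemma 2.2.** *For $v\in\bigwedge^p\mathbb C^d\otimes\bigwedge^{p'}\mathbb C^d$,*
$$\langle v,U_tv\rangle=\sum_b\binom pb\binom{p'}b\,t^b(1-t)^{(p+p')/2-b}\langle v,S_bv\rangle .$$

*Proof.* Let $y=y_1^{\otimes p}\otimes y_2^{\otimes p'}$, where $y_1,y_2$ is the basis of $\mathbb C^2$. The vector $v$ corresponds to $\binom{p+p'}p^{1/2}$ times the antisymmetric projection of $v\otimes y$. Hence
$$\langle v,U_tv\rangle=\frac1{p!\,p'!}\sum_{\pi\in\mathfrak S_{p+p'}}\mathrm{sgn}(\pi)\langle v,\pi v\rangle\langle y,\pi u_t^{\otimes(p+p')}y\rangle .$$
There are $p!\,p'!\binom pb\binom{p'}b$ permutations that move $b$ legs from the first group to the second. Each contributes $(-1)^b\langle v,S_bv\rangle(-t)^b(1-t)^{(p+p')/2-b}$. ∎

For unit vectors $\psi,\phi$ with $p$ and $p'$ particles, it follows that
$$\kappa_t(\psi,\phi):=\langle\psi\otimes\phi,U_t(\psi\otimes\phi)\rangle=\sum_bt^b(1-t)^{(p+p')/2-b}\operatorname{tr}(\gamma_b^\psi\gamma_b^\phi)\in[0,1].$$
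Put $I_\psi(t)=\kappa_t(\psi,\psi)=\sum_b\binom pbt^b(1-t)^{p-b}h_b(\psi)$. Then
$$\kappa_t(\psi,\phi)^2\le I_\psi(t)I_\phi(t),\qquad I_\psi(t)=I_\psi(1-t).\tag{2}$$
Keeping only the term $b=s$ at $t=s/p$ gives
$$\frac{c\,h_s(\psi)}{\sqrt{s+1}}\le I_\psi(s/p)\le1,\qquad\|\gamma_s^\psi\|_2^2\le(ep/s)^s.\tag{3}$$

For operators on exterior powers, define a bilinear product by $|u\rangle\langle v|\wedge|u'\rangle\langle v'|=|u\wedge u'\rangle\langle v\wedge v'|$. It is associative and commutative, and it preserves positivity. Let $\Gamma_\psi(w)=\bigoplus_sw^s\gamma_s^\psi$ for $w\ge0$. For $F\succeq0$ on $\bigwedge^s\mathbb C^d$, let $\nu(F)$ be the maximum of $\operatorname{tr}(F\gamma_s^\phi)$ over unit $\phi\in\bigwedge^{p'}\mathbb C^d$ and $p'\le p$. By (3),
$$\nu(F)\le(ep/s)^{s/2}\|F\|_2.\tag{4}$$

**Lemma 2.3.**

(a) *Let $\psi,\phi\in\bigwedge^p\mathbb C^d$ be unit vectors and $\eta=(1\otimes\langle\phi|)U_t(\psi\otimes\phi)$. Then*
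$$\Gamma_\eta(w)\preceq\Gamma_\psi((1-t)w)\wedge\Gamma_\phi(tw).$$

(b) *If $F_i\succeq0$ acts on $\bigwedge^{s_i}\mathbb C^d$ and $\sum_is_i\le p$, then $\|\bigwedge_iF_i\|\le\prod_i\nu(F_i)$.*

*Proof.* (a) Let $v$ have degree $s$, and place it in the first copy. Then $|\iota_v\eta|\le|\iota_{U_t^*v}(\psi\otimes\phi)|$. Moreover,
$$U_t^*v=\sum_j\pm(1-t)^{j/2}t^{(s-j)/2}\,\mathsf m_j^*v,$$
where $\mathsf m_j:\bigwedge^j\otimes\bigwedge^{s-j}\to\bigwedge^s$ is the wedge product. Different $j$ leave different particle numbers in the first copy, so their contributions are orthogonal. The $j$-th has squared norm $(1-t)^jt^{s-j}\langle v,(\gamma_j^\psi\wedge\gamma_{s-j}^\phi)v\rangle$.

(b) Write $F_1=\sum_a|v_a\rangle\langle v_a|$. For $G\succeq0$ and unit $\phi$,
$$\langle\phi,(F_1\wedge G)\phi\rangle=\sum_a\langle\iota_{v_a}\phi,G\,\iota_{v_a}\phi\rangle\le\|G\|\,\nu(F_1).$$
Induct on the number of factors. ∎

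## 3. Real Case

For a unit real $p$-form $T$, let $f(X)=\langle T,x_1\wedge\dots\wedge x_p\rangle$, where $X\in\mathbb R^{d\times p}$ has columns $x_j$. Let $H(X)$ be the $pd\times pd$ Hessian of $f$.

**Proposition 3.1.** *If $X^{\mathsf T}X=1$, then $\|H(X)\|_1\le Cpd\log(3p)\,\|T\|_{\rm inj}$.*

**Proposition 3.2.** *If $X$ has independent standard Gaussian entries, then*
$$\mathbb E\operatorname{tr}H^2=p(p-1)\,p!,\qquad\mathbb E\operatorname{tr}H^4\le Cp^2\,(p!)^2\sum_{0\le\ell\le p/2}(\ell+1)^3h_\ell(T).$$

The third ingredient requires a low density. Let $C_0\ge1$ be the absolute constant fixed in Section 3.2, and let $d$ be sufficiently large. Assume that
$$\lambda=\log d,\qquad k=\lceil\lambda^{C_0}\rceil,\qquad p=2\lfloor d/(2k^2)\rfloor,\qquad M(T)\le d^2.\tag{5}$$

**Proposition 3.3.** *Under (5), $h_\ell(T)\le d^{-4}$ for all $\lambda^3\le\ell\le p/2$.*

*Proof of Theorem 1.2.* Bounded values of $m$ are covered by $M\ge1$, after enlarging $C$. By Lemma 2.1(a) with $d'=m$, it then suffices to show that (5) implies $M(T)\ge cp^2/\lambda^{17}$.

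Let $X$ be Gaussian and $A=(X^{\mathsf T}X)^{1/2}$. The event $\mathcal G=\{\|A^{-1}\|^2\le4/d\}$ has probability at least $1-e^{-cd}$ [DS01]. We have
$$f(X+W)=\det A\cdot f(XA^{-1}+WA^{-1}),\qquad\mathbb E(\det A)^2=p!\binom dp .$$
Proposition 3.1 therefore gives
$$\mathbb E\big[\|H\|_1\mathbf 1_{\mathcal G}\big]^2\le Cp^2\lambda^2\,p!\,M(T).$$
Propositions 3.2 and 3.3, with (3) for $\ell<\lambda^3$, give $\mathbb E\operatorname{tr}H^4\le C\lambda^{15}p^2(p!)^2$. Since $(\operatorname{tr}H^2)^2\le pd\operatorname{tr}H^4$, the complement of $\mathcal G$ contributes negligibly to $\mathbb E\operatorname{tr}H^2$. By Hölder's inequality,
$$\big(\tfrac12p^2\,p!\big)^3\le\mathbb E\big[\operatorname{tr}H^2\,\mathbf 1_{\mathcal G}\big]^3\le\mathbb E\big[\|H\|_1\mathbf 1_{\mathcal G}\big]^2\,\mathbb E\operatorname{tr}H^4\le C\lambda^{17}p^4(p!)^3M(T).\qquad∎$$

Proposition 3.2 is proved in Appendix C. The rest of this section proves the other two.

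### 3.1. The trace norm of the Hessian

The next lemma is a form of the inequality of [NT86].

**Lemma 3.4.** *If a polynomial $P$ of degree at most $n\ge1$ satisfies $|P(x)|\le e^{2|x|}$ on $\mathbb R$, then $|P'(0)|\le C\log(3n)$.*

*Proof.* Comparison with the Chebyshev polynomial on $[-n,n]$ gives $|P(x)|\le e^{2n}(2|x|/n)^n$ for $|x|\ge n$. In each half-plane, $\log|P|$ is at most its Poisson integral. Take $\zeta=u+iy$ with $|\zeta|\le1/\log(3n)$. The interval $[-2n,2n]$ contributes at most $2|u|+C|y|\log(3n/|y|)$, and its complement at most $C|y|$. So $|P|\le C$ on this disc, and Cauchy's estimate concludes. ∎

*Proof of Proposition 3.1.* Let $B$ be a real symmetric $pd\times pd$ matrix with $\|B\|\le1$, and let $\Delta_B=\sum_{i,j}B_{ij}\partial_i\partial_j$. Consider the polynomial
$$P(z)=\Big(\exp\Big(\frac{z\Delta_B}{2pd}\Big)f\Big)(X),$$
which has degree at most $p$. For real $z$, let $W$ be a centered Gaussian with covariance $(|z|1+zB)/(pd)$. Being multilinear, $f$ is harmonic. Hence $\mathbb Ef(X+W)=P(z)$ for both signs of $z$.

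By the Hadamard and AM–GM inequalities, $|f(X+W)|\le\|T\|_{\rm inj}(\|X+W\|_2^2/p)^{p/2}$. By convexity, $\mathbb E\|X+W\|_2^{2p}$ can only increase if the covariance is replaced by $v1$, where $v=2|z|/(pd)$.

For covariance $v1$, the moments $\mu_j(v)=\mathbb E\|X+W\|_2^{2j}$ satisfy $\mu_j(0)=p^j$ and $\mu_j'=j(pd+2j-2)\mu_{j-1}$. Thus $\mu_j\le(p+(pd+2p)v)^j$ for $j\le p$, and
$$|P(z)|\le\|T\|_{\rm inj}\,(1+(d+2)v)^{p/2}\le\|T\|_{\rm inj}\,e^{2|z|}.$$
Lemma 3.4 now bounds $P'(0)=\operatorname{tr}(BH)/(2pd)$. Maximize over $B$. ∎

### 3.2. Wedge powers of reduced density matrices

From now on assume (5), and write $\gamma_s=\gamma_s^T$. For every unit $p$-particle vector $\psi$, (3) and (4) give
$$\nu(\gamma_s^\psi)\le(ep)^s/s!.\tag{6}$$
For $T$ this can be improved in a range of orders.

**Proposition 3.5.** *If $C_0$ is large enough, then for all $\lambda\le s\le\lambda^{1.9}$,*
$$\nu(\gamma_s^{\wedge k})\le\big((p/\lambda)^s/s!\big)^k.$$

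*Proof.* Put $n=2s$. The letter $L$ denotes varying quantities bounded by $\lambda^C$, with $C$ independent of $C_0$. Define the real tensor with $n$ legs
$$J_{i_1\dots i_s,j_1\dots j_s}=p^{-n/4}\langle T,c_{j_1}^*\cdots c_{j_s}^*c_{i_s}\cdots c_{i_1}T\rangle,\qquad c_i=\iota_{e_i}.$$
For $\pi\in\mathfrak S_{nk}$ let $J(\pi)=\langle J^{\otimes k},\pi J^{\otimes k}\rangle$. Expanding inner products of wedges as determinants gives $\|\gamma_s^{\wedge k}\|_2^2\le p^{sk}\sum_\pi|J(\pi)|$. We shall prove that
$$\sum_\pi|J(\pi)|\le(Lk^{0.45})^{nk}.\tag{7}$$
Then (4) gives $\nu(\gamma_s^{\wedge k})\le(Lpk^{-0.05})^{sk}$. Since $s!\le L^s$, the proposition follows for large $C_0$.

View $J(\pi)$ as a tensor network on a bipartite multigraph with $k+k$ vertices. A *bundle* is the set of all edges between two adjacent vertices. Let $g_1,g_2,g_3$ count the bundles with one, two, and at least three edges.

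*Step 1: networks with $g_1\ge nk/30$.* For $\sigma\in\{\pm1\}^n$, let $\|\cdot\|_\sigma$ be the operator norm of a tensor viewed as a map from its minus legs to its plus legs.

Let $E$ be spanned by the vectors obtained from $T$ by applying at most $n$ of the operators $c_i,c_i^*$. Then $\log\dim E\le\lambda^3$, and compressing each operator to $E$ does not change $J$. By Proposition A.2, each compressed family $(c_i)_i$ or $(c_i^*)_i$ is a sum of two families. One defines a map $E\to\mathbb C^d\otimes E$, the other a map $\mathbb C^d\otimes E\to E$, and both maps have norm at most $L$. Expanding the product and composing these maps gives
$$J=\sum_{\omega\in\{\pm1\}^n}J_\omega,\qquad\|J_\omega\|_\omega\le L^np^{-n/4}.$$
Changing one sign of $\sigma$ changes $\|\cdot\|_\sigma$ by a factor at most $\sqrt d$, and $\|\cdot\|_\sigma=\|\cdot\|_{-\sigma}$. Therefore
$$\|J_\omega\|_\sigma\le L^n(d/p)^{n/4}\,d^{-|\omega\cdot\sigma|/4}.\tag{8}$$

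Expand $J(\pi)$ into $4^{nk}$ networks, with some $J_{\omega_v}$ at each vertex $v$. Given any ordering of the vertices, such a network is a composition of operators. Its modulus is at most $\prod_v\|J_{\omega_v}\|_{\sigma_v}$, where $\sigma_v$ records which legs lead to earlier vertices.

Order the vertices by independent uniform times in $[0,1]$. Suppose that $v$ meets $u_v$ bundles of size one. Conditionally on a time for $v$ in $[1/3,2/3]$, these $u_v$ signs are independent of each other and of the other signs at $v$. Each takes either value with probability at least $1/3$. Symmetrization and Khintchine's inequality give
$$\mathbb E|\omega_v\cdot\sigma_v|\ge c\sqrt{u_v}\ge cu_v/\sqrt n.$$
Since $\sum_vu_v=2g_1$, some ordering has $\sum_v|\omega_v\cdot\sigma_v|\ge ck\sqrt n$. By (8), these networks contribute to (7) at most
$$(nk)!\,\big(L\sqrt{d/p}\big)^{nk}d^{-ck\sqrt n}\le\big(Lk^2e^{-c\lambda/\sqrt n}\big)^{nk}\le1.$$
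The last inequality holds for large $d$ because $\lambda/\sqrt n\ge\lambda^{0.05}/2$.

*Step 2: inserting tensors in pairs of legs.* Choose $l\ge0$ disjoint pairs of legs and unit tensors $B_1,\dots,B_l\in\mathbb C^d\otimes\mathbb C^d$. We claim that
$$\|J(B_1,\dots,B_l,\cdot)\|_2\le L^n(p/d)^{l/2}\le L^nk^{-l}.\tag{9}$$
By the singular value decomposition, at the cost of a factor $d^{l/2}$ we may insert $2l$ unit vectors instead. What remains of $p^{n/4}J$ has entries $\pm\langle\iota_{e_K}\phi,\iota_{e_I}\psi\rangle$ with $|I|+|K|=n-2l$, each repeated at most $n!$ times. Here $\psi$ and $\phi$ are contractions of $T$, and $|\psi||\phi|\le d^2(2p/d)^l$ by Lemma 2.1(b).

The matrix of these entries has the form $XY^*$, where $XX^*=\gamma_{|I|}^\psi$ and $YY^*=\gamma_{|K|}^\phi$. By Cauchy–Schwarz and (3),
$$\|XY^*\|_2\le\|XX^*\|_2^{1/2}\|YY^*\|_2^{1/2}\le(ep)^{(n-2l)/4}|\psi||\phi|.$$
As $d^2\le e^n$, this proves (9).

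Let $\tilde J=J\otimes J$, viewed as a tensor with $n$ legs of dimension $d^2$. A unit vector for a pair of its legs is a $d^2\times d^2$ matrix $\mathcal B$ with $\|\mathcal B\|_2=1$. Inserting $l$ of them yields $J^{\mathsf T}(\bigotimes_i\mathcal B_i)J$, with $J$ suitably flattened. By polar decomposition, its squared Hilbert–Schmidt norm is at most
$$\operatorname{tr}\Big(J^{\mathsf T}\bigotimes_i|\mathcal B_i|\,J\Big)\operatorname{tr}\Big(J^{\mathsf T}\bigotimes_i|\mathcal B_i^*|\,J\Big).$$
Now $|\mathcal B|\preceq k^{-1}1+k|\mathcal B|^2$, and $|\mathcal B|^2$ is a convex combination of rank-one projections. By (9), each trace is at most $L^n(k^{-1}+k\cdot k^{-2})^l$. Hence
$$\|\tilde J(\mathcal B_1,\dots,\mathcal B_l,\cdot)\|_2\le L^nk^{-l}.\tag{10}$$

*Step 3: networks with $g_1<nk/30$.* Each such $\pi$ is obtained by three choices.

1. Split the legs at every vertex into ordered lists, one for each bundle. There are at most $L^{nk}$ choices.
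2. Join the lists of length different from two. There are at most $(nk)^{g_1+g_3}$ choices.
3. Choose a bijection $\beta$ between the $g_2$ left pairs and the $g_2$ right pairs.

Fix the first two choices and sum over all $\beta$, which can only overcount. We have $J(\pi_\beta)^2=\tilde J(\pi_\beta)$. Let $Z$ be a standard complex Gaussian vector in $\mathbb C^{d^4}$. By Wick's formula, $\sum_\beta\tilde J(\pi_\beta)$ is the expectation of the network with $Z$ inserted in every left pair and $\bar Z$ in every right pair.

That network is an inner product of two tensor products, so it is bounded by the product of the Euclidean norms of its $2k$ vertices. Let $j_v$ be the number of pairs at $v$. Hölder's inequality, (10) and Lemma B.1 give
$$\sum_\beta J(\pi_\beta)^2\le\prod_vL^nk^{j_v/3}\le L^{nk}k^{2g_2/3}.$$
There are $g_2!\le(nk)^{g_2}$ bijections, so $\sum_\beta|J(\pi_\beta)|\le L^{nk}k^{5g_2/6}$ by Cauchy–Schwarz. Since $2g_2+3g_3\le nk$, the total exponent of $k$ is
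$$g_1+g_3+\tfrac56g_2\le\big(\tfrac1{30}+\tfrac5{12}\big)nk=0.45\,nk.$$
This proves (7). ∎

### 3.3. Decay of the purities

We now transfer Proposition 3.5 to higher orders. For a unit $\psi\in\bigwedge^p\mathbb C^d$, define $A_\psi\phi=(1\otimes\langle\psi|)U_t(\phi\otimes\psi)$ on $\bigwedge^p\mathbb C^d$. This operator is positive semidefinite, because $\langle\phi,A_\psi\phi\rangle=\kappa_t(\phi,\psi)$ for unit $\phi$.

**Lemma 3.6.** *Suppose that $I_\psi(t)\ge e^{-a}$. Let $\psi'$ be a unit top eigenvector of $A_\psi$, and let $\psi^+=A_\psi\psi/|A_\psi\psi|$. Then, for all integers $m\ge1$ and all $w\ge0$:*

(a) $\Gamma_{\psi'}(w)\preceq e^{2am}\,\Gamma_{\psi'}((1-t)^mw)\wedge\bigwedge_{j=0}^{m-1}\Gamma_\psi(t(1-t)^jw)$;

(b) $I_{\psi'}((1-t)^m)\ge e^{-2am}$;

(c) $\Gamma_{\psi^+}(w)\preceq e^{2a}\,\Gamma_\psi((1-t)w)\wedge\Gamma_\psi(tw)$ *and* $I_{\psi^+}(t)\ge I_\psi(t)$.

*Proof.* The top eigenvalue $\theta$ and the norm $|A_\psi\psi|$ are both at least $I_\psi(t)$. So (a) and the first part of (c) follow from Lemma 2.3(a). By positivity of $A_\psi$,
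$$\kappa_t(\psi^+,\psi)=\frac{\langle\psi,A_\psi^3\psi\rangle}{\langle\psi,A_\psi^2\psi\rangle}\ge\langle\psi,A_\psi\psi\rangle=I_\psi(t),$$
and (2) gives the second part of (c).

For (b), take $m+1$ copies of the exterior algebra, labelled $0,\dots,m$. No exchange signs arise, since $p$ is even. We have
$$\theta^m=\langle\psi'\otimes\psi^{\otimes m},\,\mathcal U(\psi'\otimes\psi^{\otimes m})\rangle,$$
where $\mathcal U$ is induced by the product $u$ of the rotations $u_t$ in the planes $(0,1),\dots,(0,m)$. Put $t'=1-(1-t)^m$, so that $u_{00}=\sqrt{1-t'}$. We can then write $u=u'u_{t'}u''$, where $u_{t'}$ acts in the plane $(0,1)$ and the orthogonal matrices $u',u''$ fix the zeroth basis vector.

It follows that $\theta^m\le\|(\langle\psi'|\otimes1)U_{t'}(|\psi'\rangle\otimes1)\|$. This operator preserves the particle number. Its norm is therefore $\kappa_{t'}(\psi',\phi)$ for some unit $\phi$ of definite particle number. By (2), $\theta^{2m}\le I_{\psi'}(t')=I_{\psi'}(1-t')$. ∎

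*Proof of Proposition 3.3.* Suppose that $h_\ell(T)>d^{-4}$ for some $\lambda^3\le\ell\le p/2$. Put $t=\ell/p$ and $a=5\lambda$. By (3), $I_T(t)\ge e^{-a}$. We will build a $p$-particle state from many copies of $T$, each contributing about $\lambda^{3/2}$ particles, and contradict Proposition 3.5.

*Step 1: a nearly balanced beam splitter.* Let $m_1$ be minimal with $t_1:=(1-t)^{m_1}\le1/\lambda$. Then $t_1\ge1/(2\lambda)$ and $m_1\le2\log\lambda/t$. Lemma 3.6(b), applied to $(T,t)$, gives an eigenvector $\psi_1$ with $I_{\psi_1}(t_1)\ge e^{-a_1}$, where $a_1=2am_1$.

Let $m_2$ be minimal with $(1-t_1)^{m_2}\le1/\lambda$, so that $m_2\le2\log\lambda/t_1$. Some power $t_2=(1-t_1)^j$ with $j\le m_2$ satisfies $|t_2-\frac12|\le1/\lambda$. Lemma 3.6(b), applied to $(\psi_1,t_1)$, gives an eigenvector $\psi_2$ with $I_{\psi_2}(t_2)\ge e^{-a_2}$, where $a_2=2a_1m_2$.

*Step 2: expansion into copies of $T$.* Since $pt_1t\ge\lambda^2/2$, there is an integer $0\le r\le2\lambda$ such that $w_0=2^{-r}t_1t$ satisfies $\lambda^{3/2}/2<pw_0\le\lambda^{3/2}$.

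Apply Lemma 3.6(c) $r$ times, starting from $(\psi_2,t_2)$. We obtain a unit $\psi_3$ such that $\Gamma_{\psi_3}(1)$ is dominated by $\exp(2^{r+1}a_2)$ times a product of $2^r$ factors $\Gamma_{\psi_2}(w)$. Their weights $w$ lie in $[c2^{-r},C2^{-r}]$. Expand each of these factors by Lemma 3.6(a) with $m=m_2$. Then expand each resulting $\Gamma_{\psi_1}$ with $m=m_1$. The outcome is
$$\Gamma_{\psi_3}(1)\preceq e^{o(p)}\bigwedge_i\Gamma_{\phi_i}(w_i),\qquad\phi_i\in\{T,\psi_1,\psi_2\},\qquad\sum_iw_i=1.\tag{11}$$
Indeed, the logarithm of the prefactor is at most $C2^ram_1m_2\le C\lambda(\log\lambda)^2/w_0=o(p)$.

The factors with $\phi_i=T$ have weights comparable to $w_0(1-t_1)^j(1-t)^{j'}$. Call such a factor *good* if both powers are at least $\lambda^{-0.1}$. Good factors satisfy $c\lambda^{1.3}\le pw_i\le C\lambda^{1.5}$. All other factors together have weight at most $2\lambda^{-0.1}$.

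*Step 3: the contradiction.* The component of degree $p$ in (11) gives
$$1\le e^{o(p)}\sum_{\sum s_i=p}\ \prod_iw_i^{s_i}\,\Big\|\bigwedge_i\gamma_{s_i}^{\phi_i}\Big\|.$$
Set $\theta_i(s)=1/\lambda$ if $i$ is good and $\lambda\le s\le\lambda^{1.9}$, and $\theta_i(s)=e$ otherwise. For each $s$ in this range, arrange the good factors with $s_i=s$ into groups of $k$, with fewer than $k$ left over. Lemma 2.3(b), Proposition 3.5 and (6) give
$$\Big\|\bigwedge_i\gamma_{s_i}^{\phi_i}\Big\|\le e^{o(p)}\prod_i\frac{(\theta_i(s_i)p)^{s_i}}{s_i!},$$
because the leftover factors cost at most $(e\lambda)^{k\lambda^4}=e^{o(p)}$. Insert $1=2^{-p}\prod_i2^{s_i}$ and drop the constraint on the $s_i$:
$$1\le2^{-p}e^{o(p)}\prod_i\sum_{s\ge0}\frac{(2\theta_i(s)y_i)^s}{s!},\qquad y_i=pw_i.$$
For good $i$, the inner sum is at most $(\lambda+1)(2ey_i)^\lambda+e^{2y_i/\lambda}+1$, which is $e^{o(y_i)}$ uniformly in $i$. For the other $i$ it equals $e^{2ey_i}$, and those $y_i$ sum to $o(p)$. Hence $1\le2^{-p}e^{o(p)}$, which is false for large $d$. ∎

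## 4. Complex Case

Taking real and imaginary parts shows that $M_{\mathbb C}\ge M_{\mathbb R}/2$, and this uses only real Slater determinants. Once complex determinants are allowed, an elementary argument gives more. We include it for comparison.

**Proposition 4.1.** *For all $1\le p<d$, $M_{\mathbb C}(p,d)\ge p(d-p)/e$.*

*Proof.* Fix a $p$-set $I$. For a matrix $w$ with $\|w\|_2=1$, put
$$P(z)=\Big\langle T,\bigwedge_{i\in I}\Big(e_i+z\sum_{j\notin I}w_{ij}e_j\Big)\Big\rangle .$$
By Hadamard's inequality, $|P(z)|\le e^{|z|^2/2}\|T\|_{\rm inj}$. Cauchy's estimate gives $|P'(0)|^2\le e\|T\|_{\rm inj}^2$. Maximizing over $w$, we get $\sum_{|I'\setminus I|=1}|T_{I'}|^2\le e\|T\|_{\rm inj}^2$. Now average over $I$. ∎

*Proof of Corollary 1.3.* We have $\mathrm{GME}(T)=\log\binom dp-\log M(T)$. Combine (1) with Theorem 1.2 or Proposition 4.1. ∎

## Appendix A. Compressions of Majorana operators

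Write $c_j=(\chi_j+\mathrm i\chi_{d+j})/2$, where $\chi_1,\dots,\chi_{2d}$ are anticommuting self-adjoint unitaries on $\bigwedge\mathbb C^d$.

**Lemma A.1.** *If $B_1,\dots,B_{2d}$ are Hermitian $R\times R$ matrices with $\sum_iB_i^2\preceq1$, then $Q=\sum_i\chi_i\otimes B_i$ satisfies $\|Q\|\le C\log(2R)$.*

*Proof.* On monomials $\chi_S$, define $\partial_i\chi_S=\chi_i\chi_S\mathbf 1_{i\in S}$. This is a graded derivation. Let $\partial_I$ be the ordered product of the $\partial_i$, $i\in I$. Every odd element $x$ of the Clifford algebra satisfies
$$\sum_I(-1)^{|I|}\big[(\partial_Ix)^*\partial_Ix+\partial_Ix\,(\partial_Ix)^*\big]=0.\tag{12}$$
Indeed, two odd monomials contribute $(\chi_S^*\chi_{S'}+\chi_{S'}\chi_S^*)\sum_{I\subset S\cap S'}(-1)^{|I|}$. The sum vanishes if $S\cap S'\ne\emptyset$, and the anticommutator vanishes otherwise.

A *word* $W$ is a product, in some order, of letters $Q$ and letters $B_{j_1},B_{j_2},\dots$ carrying distinct free indices. Its $R\times R$ entries lie in the Clifford algebra. Put
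$$N(W)=\Big\|\sum_{j_1,j_2,\dots}\sum_{a,b}W_{ab}^*W_{ab}\Big\|,$$
and let $N_n$ be the supremum over words with $n$ letters $Q$. Write $q=\|Q\|$. Then $N_0\le R$. Removing letters from the left, up to and including the first $Q$, gives $N_n\le q^2N_{n-1}$.

For odd $n$, apply (12) to each $W_{ab}$ and discard the terms with $|I|\ge2$ even. If $|I|=r$, then $\partial_IW$ is a signed sum of at most $n^r$ words in which $r$ letters $Q$ have been replaced by the $B_i$, $i\in I$. The adjoint of a word is a word. So Cauchy–Schwarz gives
$$N_n\le2\sum_{r\text{ odd}}n^{2r}N_{n-r}\qquad(n\text{ odd}).$$

Let $n_0=2\lceil\log(2R)\rceil$. We may assume $q\ge n_0$. The two recursions give, by induction, $N_n\le R(2n_0q)^n$ for even $n\le n_0$. On the other hand, $N(Q^n)$ is the norm of the partial trace of $Q^{2n}$, so it is at least $q^{2n}/R$. Taking $n=n_0$ gives $q\le2n_0R^{2/n_0}\le C\log(2R)$. ∎

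The next statement is a row-plus-column decomposition in the sense of [HP93]. Its first step is an analogue of the edge-isoperimetric inequality on the cube [Har64].

**Proposition A.2.** *Let $P$ be the orthogonal projection onto a subspace $E\subset\bigwedge\mathbb C^d$ of dimension $R$. Then $P\chi_iP=a_i+a_i^*$ for some operators $a_i$ on $E$ with*
$$\Big\|\sum_ia_i^*a_i\Big\|\le C\log^2(2d)\log^4(2R).$$

*Proof.* Let $D_E=\sum_i(P\chi_iP)^2\preceq2d$ and $\delta=\operatorname{tr}D_E/R$. We first show that
$$\delta\le\delta_0:=C\log^2(2d)\log^2(2R).\tag{13}$$
On $E$, let $P_0$ be the spectral projection of $D_E$ for $[0,1]$, and $P_l$ the one for $(2^{l-1},2^l]$. Their ranks satisfy $2^lR_l\le2(\delta+1)R$.

Fix $l$ and put $b_i=P_l\chi_iP_{\le l}$. Both $\sum_ib_i^*b_i$ and $\sum_ib_ib_i^*$ are at most $2^l$. Let $\Phi_l$ and $\Phi_{\le l}$ be the sums $\sum_vv\otimes\bar v$ over orthonormal bases of the ranges of $P_l$ and $P_{\le l}$. Lemma A.1, applied to the Hermitian dilations of the $\bar b_i$, gives
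$$\sum_i\|b_i\|_2^2=\Big\langle\Phi_l,\Big(\sum_i\chi_i\otimes\bar b_i\Big)\Phi_{\le l}\Big\rangle\le C\log(2R)\sqrt{2^lR_lR}\le CR\log(2R)\sqrt{\delta+1}.$$
Summed over the $O(\log 2d)$ values of $l$, the left side is at least $\delta R/2$. This proves (13), with the same $\delta_0$ for every subspace of $E$.

Set $E_0=E$, and let $E_{l+1}\subset E_l$ be the spectral subspace of $D_{E_l}$ for eigenvalues above $2\delta_0$. By (13), the dimension at least halves at each step. With $F_l=E_l\ominus E_{l+1}$, put
$$a_i=\sum_l\big(P_{E_{l+1}}+\tfrac12P_{F_l}\big)\chi_iP_{F_l}.$$
Then $a_i+a_i^*=P\chi_iP$. There are $O(\log2R)$ summands, and each defines a map $E\to\mathbb C^{2d}\otimes E$ of norm at most $\sqrt{2\delta_0}$. ∎

## Appendix B. A bound on Gaussian chaos

We need a weak form of Latała's estimate [Lat06] with explicit dependence on the degree. The proof combines the isoperimetric argument of Borell and of Arcones and Giné [AG93] with Gaussian smoothing of PAC-Bayesian type; compare [AA25].

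**Lemma B.1.** *Let $k\ge1$, and let $P$ be a $j$-linear map between finite-dimensional complex Hilbert spaces. Suppose that, for every $0\le i\le j$, inserting unit vectors in any $i$ slots leaves a tensor of Euclidean norm at most $k^{-i}$. Then a standard complex Gaussian vector $Z$ satisfies*
$$\big(\mathbb E|P(Z,\dots,Z)|^{2k}\big)^{1/2k}\le(j+1)^{Cj}k^{j/3}.$$

*Proof.* We may assume $j\ge1$. For a set $I$ of $i$ slots, let $F(z;x)$ be the value of $P$ with $x=(x_l)_{l\in I}$ in these slots and $z$ in the other $m=j-i$. Put $s_I(z)=\max_{|x_l|=1}|F(z;x)|$.

The set where $s_I\le2^{j+1}\mathbb Es_I(Z)$ for all $I$ has Gaussian measure at least $1/2$. By isoperimetry, the distance $\rho$ from $Z$ to this set satisfies $\mathbb P(\rho>u)\le e^{-u^2}$. Expanding $P$ around a nearest point gives
$$\|P(Z,\dots,Z)\|_{L^{2k}}\le2^{j+1}\sum_I(Cjk)^{|I|/2}\,\mathbb Es_I(Z).\tag{14}$$
By Wick's formula, $\mathbb Es_I\le\sqrt{m!}$. This handles the terms with $i\le2j/3$.

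For $i>2j/3$, let $\mu_x$ be the law of $Y=(x_l+g_l/k)_{l\in I}$, with independent standard complex Gaussian vectors $g_l$. Let $\sigma(Y)$ be the Euclidean norm of $P$ with $Y$ inserted. For unit $x_l$,
$$F(z;x)=\int F(z;Y)\,d\mu_x,\qquad\int\sigma^2\,d\mu_x\le(2/k^2)^i,\qquad\int\Big(\frac{d\mu_x}{d\mu_0}\Big)^2d\mu_0=e^{q},$$
where $q=2ik^2$. Two applications of Cauchy–Schwarz give
$$|F(z;x)|\le(\sqrt2/k)^i\,\|F(z;\cdot)/\sigma\|_{L^q(\mu_x)}\le\sqrt e\,(\sqrt2/k)^i\,\|F(z;\cdot)/\sigma\|_{L^{2q}(\mu_0)}.$$
The last expression does not depend on $x$. For fixed $Y$, hypercontractivity bounds the $L^{2q}$ norm of $F(Z;Y)/\sigma(Y)$ by $\sqrt{m!}\,(2q)^{m/2}$. Hence $\mathbb Es_I\le(Cj)^jk^{m-i}$. Since $m-i/2<0$, these terms contribute at most $(j+1)^{Cj}$ to (14). ∎

## Appendix C. Computation of the moments of the Hessian

*Proof of Proposition 3.2.* Divide $f$ by $\sqrt{p!}$, so that $f(X)=\langle\tau,x_1\otimes\dots\otimes x_p\rangle$ for a unit antisymmetric tensor $\tau$. The block $H_{ij}$ is zero for $i=j$. Otherwise it is obtained by leaving slots $i$ and $j$ open. This gives $\mathbb E\operatorname{tr}H^2=p(p-1)$.

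Colour each slot with one of the pairings $(12)(34)$, $(14)(23)$, $(13)(24)$, and contract four copies of $\tau$ accordingly. The value depends only on the numbers $a,b,c$ of slots of the three colours, and it is symmetric in them. Let $\mu(a,b,c)$ be this value times $p!/(a!\,b!\,c!)$.

Apply Wick's formula to $\operatorname{tr}(H_{ij}H_{jk}H_{kl}H_{li})$. The slots $j,l$ are forced to have the first colour, the slots $i,k$ the second, and all other colours are summed freely. This remains true when $i=k$ or $j=l$. Hence
$$\mathbb E\operatorname{tr}H^4=\sum_{a+b+c=p}a^2b^2\mu(a,b,c).\tag{15}$$

Fix $a$ and put $\ell=p-a$. Contracting two copies of $\tau$ along $a$ slots gives $\rho\in\bigwedge^\ell\otimes\bigwedge^\ell$, with
$$\binom p\ell|\rho|^2=h_\ell,\qquad\mu(a,b,\ell-b)=\binom p\ell\binom\ell b\langle\rho,S_b\rho\rangle.$$
Since $U_t$ is unitary, Lemma 2.2 yields
$$\Big|\sum_b\binom\ell bt^b(1-t)^{\ell-b}\mu(a,b,\ell-b)\Big|\le h_\ell\qquad(0\le t\le1).$$
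Integrating against $t^r\,dt$ gives, for $0\le r\le4$,
$$\Big|\sum_b(b+1)\cdots(b+r)\,\mu(a,b,\ell-b)\Big|\le C(\ell+1)^{r+1}h_\ell.$$
By taking linear combinations, the same bound holds with any monomial of degree $r$ in $b$ and $\ell-b$ as the weight.

Finally, multiply (15) by $p^3=(a+b+c)^3$ and expand. Each resulting monomial has degree $7$, and one of its variables has an exponent $u\in\{3,4,5\}$. Write that variable as $p-\ell$ and apply the last bound to the other two. The monomial contributes at most
$$C\sum_\ell(p-\ell)^u(\ell+1)^{8-u}h_\ell\le Cp^5\sum_\ell\big(\min(\ell,p-\ell)+1\big)^3h_\ell.$$
Divide by $p^3$, use $h_\ell=h_{p-\ell}$, and restore the normalization of $f$. ∎

## References

[AA25] I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. Preprint, 2025.

[AG93] M. Arcones and E. Giné. On decoupling, series expansions, and tail behavior of chaos processes. *J. Theoret. Probab.* 6, 1993.

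[AS17] G. Aubrun and S. Szarek. *Alice and Bob Meet Banach.* American Mathematical Society, 2017.

[BCWW26] J. Briët, D. Castro-Silva, M. Walter and F. Witteveen. Testing bosonic and fermionic Gaussian states with a constant number of copies. arXiv:2610.06794.

[Bel62] J. S. Bell. On a conjecture of C. N. Yang. *Phys. Lett.* 2, 1962.

[Chr24] M. R. Christiansen. Hilbert–Schmidt estimates for fermionic 2-body operators. *Comm. Math. Phys.* 405, 2024.

[DM24] S. Dartois and B. McKenna. Injective norm of real and complex random tensors I: From spin glasses to geometric entanglement. arXiv:2404.03627.

[DM26] S. Dartois and B. McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342.

[DR25] S. Dartois and P. Radpay. On the injective norm of random fermionic states and skew-symmetric tensors. arXiv:2510.25474.

[DS01] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.

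[Fed69] H. Federer. *Geometric Measure Theory.* Springer, 1969.

[Har64] L. H. Harper. Optimal assignments of numbers to vertices. *J. SIAM* 12, 1964.

[HL82] R. Harvey and H. B. Lawson. Calibrated geometries. *Acta Math.* 148, 1982.

[HO22] M. Hastings and R. O'Donnell. Optimizing strongly interacting fermionic Hamiltonians. *STOC*, 2022.

[HP93] U. Haagerup and G. Pisier. Bounded linear operators between C\*-algebras. *Duke Math. J.* 71, 1993.

[Hud73] R. L. Hudson. A quantum-mechanical central limit theorem for anti-commuting observables. *J. Appl. Probab.* 10, 1973.

[Lat06] R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.* 34, 2006.

[LNSU18] Z. Li, Y. Nakatsukasa, T. Soma and A. Uschmajew. On orthogonal tensors and best rank-one approximation ratio. *SIAM J. Matrix Anal. Appl.* 39, 2018.

[NT86] P. Nevai and V. Totik. Weighted polynomial inequalities. *Constr. Approx.* 2, 1986.

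[Reu26] R. Reuvers. A quantitative de Finetti theorem for fermion pairs. arXiv:2612.22877.

[Vis25] F. Visconti. Hilbert–Schmidt norm estimates for fermionic reduced density matrices. Preprint, 2025.

[WL26] M. West and M. Larocca. Fermionic Gaussianity can be tested with mode-independent sample-complexity. arXiv:2610.02050.
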